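# The Graphical Lasso and Covariance Selection Are P-Hard under Quasi-polynomial Reductions, Even at Constant Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood methods for sparse inverse covariance estimation proceed in rounds that are individually easy to parallelize. We ask whether blocking, or any other device, can reduce the number of rounds to polylog$(p)$ for $p$ variables. For deterministic methods on worst-case inputs, we prove that it cannot, unless EXP = PSPACE. This holds for the graphical lasso with a small constant off-diagonal penalty and for maximum likelihood on a given sparse graph, even when every optimality condition may be violated by a fixed constant $\epsilon>0$. We encode a Boolean circuit with $t$ wires in a correlation matrix of dimension $2^{O(\log^2t)}$, so that every entrywise $\epsilon$-perturbation of the matrix gives an estimate that reveals the circuit's output. For the graphical lasso, the estimated graph alone reveals it. The encoding therefore survives the sampling noise of $O(\log p)$ observations.

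## 1 Introduction

The zeros of a Gaussian inverse covariance matrix describe the conditional independences among its variables. Two convex programs are central to estimating this matrix. The graphical lasso [8] selects a graph by penalizing the likelihood. Covariance selection [5] maximizes the likelihood on a given graph, and is the refitting problem inside greedy methods [11].

Much work has gone into scaling these programs. Proximal gradient methods converge at a rate governed by a condition number [18]. Newton methods have been implemented on very large problems [9], and are provably fast when a thresholded covariance matrix has suitable structure [22]. Kambadur and Lozano [13] identified the long chain of dependent steps as the obstacle to scaling greedy selection. Their method, GINCO, shortens the chain by selecting blocks of edges. This raises the question of how short the chain can be made. Matrix inversion takes polylogarithmic parallel time [4], so a polylogarithmic number of rounds would put the whole task in the parallel class NC.

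Known hardness results do not settle this question. Linear programming is P-hard [6], even when only an approximate optimal value is wanted [19]. Under quasi-polynomial reductions, this remains true for a fixed polyhedron [12]. These results treat the constraints as exact. A covariance matrix, however, is noisy, and solvers stop at a tolerance. Such slack can remove hardness, as it does for positive linear and semidefinite programs [10, 16].

We show that it does not remove hardness for the Gaussian likelihood. We know of no earlier parallel hardness result for either estimator. The contributions are:

- *Robust hardness:* Both estimators encode circuit evaluation throughout an entrywise ball of constant radius (Theorem 1).
- *Limits of blocking:* No deterministic method whose rounds are in NC reaches a small constant tolerance on all inputs in polylogarithmically many rounds, unless EXP = PSPACE (Corollary 2).
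- *Exact equations from inexact data:* A zero pattern can force the fitted distribution to obey a prescribed sparse linear system to inverse-polynomial accuracy, although all data carry constant error (Lemmas 4 and 6).

Several ingredients are borrowed. Partial evaluation of multilinear extensions comes from the sum-check protocol [17], and uncomputation from Bennett [1]. Cook and Mertz [3] also combine low-degree extensions with reversible registers. We use orthogonal representations of graphs [15], built around the thirteen rays of Yu and Oh [21]. Rigidity of such configurations appears in quantum self-testing [20].

## 2 Method

Let $L(W)=\operatorname{tr}WS-\log\det W$ for $W\succ0$, and write $\Sigma=W^{-1}$. The two problems are

$$\text{(CS)}\ \ \min\{L(W):W_{ij}=0\text{ for non-edges of }G\},\qquad \text{(GL)}\ \ \min\ L(W)+\lambda\sum_{i\ne j}|W_{ij}|.$$

A feasible $W$ solves (CS) exactly when $\Sigma_{ij}=S_{ij}$ on the edges and the diagonal. It solves (GL) exactly when

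$$\Sigma_{ii}=S_{ii},\qquad \Sigma_{ij}-S_{ij}\in\lambda\,\partial|W_{ij}|\quad(i\ne j).\tag{1}$$

We say that $W$ has *tolerance* $\epsilon$ if the relevant conditions hold to within $\epsilon$ in every entry. Such a $W$ is the exact solution for some symmetric $S'$ with $\|S'-S\|_{\max}\le\epsilon$. For matrices, $\|\cdot\|_1$ denotes the sum of the absolute entries.

```
Algorithm 1: BuildInstance
Input:  a NAND circuit with t wires and fixed input values.
Output: a correlation matrix S and, for (CS), a graph G.
1  Encode the circuit in a sparse integer matrix B      (Section 2.1)
2  Surround the columns of B by a rigid set of vectors  (Section 2.2)
3  Turn the vectors into Gaussian variables             (Section 2.3)
```

### 2.1 Encoding the Circuit

Give the wires addresses in $\{0,1\}^h$, where $h=\lceil\log_2t\rceil$. Let $\mathbb F$ be a field of characteristic two and size $q$, chosen below. Let $\chi_u$ be the multilinear polynomial that equals 1 at the address $u$ and 0 at all other addresses.

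We evaluate the circuit on a machine whose state is a map $\mathbb F^h\to\mathbb F^{h+3}$. Its components are registers $R_0,\dots,R_h,Q_1,Q_2$, all initially zero. There are two kinds of step.

- A *point step* applies, at each $z\in\mathbb F^h$, a permutation $\pi_z$ of $\mathbb F^{h+3}$.
- A *line step* $(i,\beta)$ adds $R_{i-1}(z_1,\dots,z_{i-1},\beta,z_{i+1},\dots,z_h)$ to $R_i(z)$.

The routine $\mathsf{Load}(u,Q)$ performs the line steps $(1,u_1),\dots,(h,u_h)$, adds $R_h$ to $Q$ by a point step, and repeats the line steps in reverse order. Starting from $R_1=\dots=R_h=0$, it adds the constant $R_0(u)$ to $Q$ and restores the other registers.

For an input wire $w$ with value $x$, add $x\chi_w$ to $R_0$. For each gate $w=\mathrm{NAND}(u,v)$ in turn, load $u$ into $Q_1$ and $v$ into $Q_2$, add $\chi_w(1+Q_1Q_2)$ to $R_0$, and repeat the two loads to clear $Q_1,Q_2$. Finally, load the output wire into $Q_1$. This takes $T$ steps, with $t\le T=O(th)$. Let $q$ be the least power of two with $q\ge T^2$.

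All registers remain multilinear. The restriction of a state to an axis-parallel line is therefore an affine map $\ell:\mathbb F\to\mathbb F^{h+3}$. On lines in direction $i$, the step $(i,\beta)$ acts by a permutation $\pi$ of these affine maps.

Introduce real unknowns $y_1$ and $\phi_r(z,a)$, for $0\le r\le T$, $z\in\mathbb F^h$ and $a\in\mathbb F^{h+3}$. Impose the following equations.

- For all $z$, $\phi_0(z,0)=y_1$.
- Whenever the $Q_1$-component of $a$ is 1, $\phi_T(z,a)=0$.
- If step $r$ is a point step, $\phi_r(z,\pi_za)=\phi_{r-1}(z,a)$ for all $z,a$.
- If step $r$ is a line step, then for every line $z(\cdot)$ in its direction and every affine $\ell$, a new unknown $\delta$ satisfies

$$\delta=\sum_{\zeta\in\mathbb F}\phi_{r-1}(z(\zeta),\ell(\zeta))-\sum_{\zeta\in\mathbb F}\phi_r(z(\zeta),(\pi\ell)(\zeta)).\tag{2}$$

To make the system sparse, replace each equation (2) by a sequence of short equations. Compute the two averages over $\zeta$ by binary trees of equations $2x=x'+x''$, subtract them, and double the difference $\log_2q$ times. Then give every occurrence of an unknown its own copy, and join the copies of each unknown by a path of equalities.

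The result is a system $By=0$ in $n=2^{O(\log^2t)}$ unknowns, the first being a copy of $y_1$. Every row and column of $B$ has between one and three nonzero entries, all in $\{\pm1,\pm2\}$.

### 2.2 Building the Vectors

Let $b_j$ be the columns of $B$ and put $g_{jk}=\langle b_j,b_k\rangle$, so $|g_{jk}|\le12$. Distinct $j,k$ are *adjacent* if $g_{jk}\ne0$.

Enlarge the ambient space by new orthonormal coordinates: a private pool of 100 for each $j$, and a shared pool of 100 for each adjacent pair. Let $P_j$ be the union of the pools involving $j$. Column $j$ receives two kinds of vector.

- Its *spare vectors* are all nonzero vectors with entries $0,\pm1$ supported on at most three coordinates of $P_j$, taken up to sign.
- Its *lifted vectors* are all vectors $b_j+\gamma$, with $\gamma$ supported on $P_j$ as follows. On the private pool, $\gamma=\mathbf 1_A-\mathbf 1_{A'}$ for disjoint sets $A,A'$ of size $g_{jj}$. On the pool shared with $k$, $\gamma$ is the indicator of a set of size $2|g_{jk}|$, multiplied by $-\operatorname{sign}(g_{jk})$ if $j>k$.

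The lifted vectors of one column have equal length. Lifted vectors of adjacent columns are orthogonal exactly when their sets in the shared pool meet in $|g_{jk}|$ elements.

Take two copies of every vector, called *twins*, and list all copies as $(w_a)_{a\in V}$. Write $a'$ for the twin of $a$, and fix signs $\tau_a=-\tau_{a'}\in\{\pm1\}$. Let $V_j$ index the copies of the lifted vectors of $j$. Let $\Gamma$ be the Gram matrix of the unit vectors $\hat w_a=w_a/|w_a|$.

A *piece* consists of all copies of the vectors of $j$ and $k$, where $j,k$ are equal or adjacent. Pieces have bounded size, each index lies in boundedly many pieces, and each non-orthogonal pair lies in a piece. For a piece $J$, let $\Pi_J$ be the orthogonal projector onto the vectors $v$ supported on $J$ with $\sum_av_a\hat w_a=0$. Put

$$Y=\sum_J\Pi_J.$$

Then $\Gamma Y=0$, and the entries of $Y$ are bounded.

### 2.3 Building the Covariance

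Fix a sufficiently small rational $\lambda>0$. Then fix $s>0$ sufficiently small in terms of $\lambda$, with $s^{1/4}$ rational. Set

$$\epsilon=s^4,\qquad N_0=n^2,\qquad N=n^9.$$

Let $\iota=0$ for (CS) and $\iota=1$ for (GL).

The *core* variables are indexed by $V$ and one further index $0$. Every other variable is a *leaf*, which has two core parents and a sign $\sigma$. The core variables have unit variance, and their pairs are specified as follows.

| Pair | Definition | $S_{ab}$ | Leaves | $\sigma$ |
|---|---|---|---|---|
| twin | $\{a,a'\}$ | $-1+\lambda/2$ | $N$ | $-1$ |
| bar | other pairs in $V$ with $\Gamma_{ab}\ne0$ | $sY_{ab}-\iota\lambda\tau_a\tau_b$ | $N$ | $\tau_a\tau_b$ |
| probe | $\{0,a\}$ with $a\in V_1$ | $0$ | $N_0$ | $+1$ |
| idle | all remaining core pairs | $0$ | none | |

Here $sY_{ab}$ is rounded to a multiple of $\epsilon$. A leaf with parents $a,b$ has the covariances of

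$$\theta(X_a+\sigma X_b)+\text{independent noise},\qquad \theta=\frac{(1+\iota)\lambda}{1+\sigma S_{ab}},\tag{3}$$

where the noise makes its variance one. For (CS), the graph $G$ consists of the bars and the leaf–parent pairs.

For (GL), choose two leaves of each probe pair, call them a *detector pair*, and reset their covariance to

$$\lambda+2\lambda^2(1-s^{3/4}).\tag{4}$$

In both cases $S$ is positive definite. To see this, split $\mathbb R^V$ into twin sums and twin differences. The diagonal and twin entries give eigenvalues $\lambda/2$ and $2-\lambda/2$ on these spaces. The bar terms $\lambda\tau_a\tau_b$ annihilate the sums and have operator norm at most an absolute constant times $\lambda$. The remaining bar terms have norm $O(s)$. Thus the core block is positive definite. Each leaf has noise variance at least $1/2$, and (4) only introduces noise covariances of size at most $2\lambda$ on disjoint pairs.

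### 2.4 Theoretical Analysis

**Assumptions.** The constants $\lambda,s,\epsilon$ are fixed as above, independently of the circuit, and $t$ is sufficiently large. Positive constants $c,C$ and those hidden in $O(\cdot)$ may depend on $\lambda$. In Section 4 they never depend on $s$ or $t$.

**Theorem 1.** *Algorithm 1 runs in space polylog$(t)$. It produces a positive definite correlation matrix $S$ of dimension $p=2^{O(\log^2t)}$, with entries in a fixed finite set of rationals. For every symmetric $S'$ with $\|S'-S\|_{\max}\le\epsilon$, the following hold.*

*(a) In the (CS) instance, $G$ has $O(p)$ edges and the solution for $S'$ exists. A bounded number of specified entries of this solution determine the circuit's output, even if they are known only to within $\epsilon$.*

*(b) In the (GL) instance, the solution for $S'$ exists. Its graph contains at least one of the boundedly many detector pairs if and only if the circuit outputs 0.*

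The proof is in Section 4.

## 3 Parallelization

### 3.1 Number of Rounds

Call a deterministic algorithm an *$R$-round method* if it applies a logspace-uniform NC map $R$ times to a state of polynomially many bits. One round may score and sort all candidates, update a block of any size, or invert a matrix.

**Corollary 2.** *Suppose an $R(p)$-round method reaches tolerance $\epsilon$ on every rational positive definite correlation matrix, either for (GL) with penalty $\lambda$ or for (CS) on every graph.*

*(a) If $R(p)=\mathrm{polylog}(p)$, then every language in P is decidable in polylogarithmic space, and EXP = PSPACE.*

*(b) If $R(p)=2^{o(\sqrt{\log p})}$, then every language in P is decidable in subpolynomial space.*

*Proof.* A uniform NC map is computable in polylogarithmic space [2]. By recomputing intermediate bits on demand, we can run the method on our instances in space $R(p)\,\mathrm{polylog}(p)$. Composing it with Algorithm 1 evaluates circuits in space polylog$(t)$ in case (a) and $t^{o(1)}$ in case (b). Circuit evaluation is P-complete [14]. In case (a), padding a language in EXP to exponential length puts it in P, so the original language is in PSPACE. ∎

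For (GL), the method need only return the graph of a matrix with tolerance $\epsilon$.

### 3.2 Greedy Stopping Rules

Greedy methods measure progress by the gain from changing one entry. Suppose $S$ has unit diagonal, $W$ is feasible for (CS), and no change to a single edge or diagonal entry lowers $L$ by more than a small $\epsilon_f$.

The best diagonal gain is $\log\Sigma_{ii}-1+1/\Sigma_{ii}$, so $\Sigma_{ii}=1+O(\sqrt{\epsilon_f})$. A small change $\alpha$ to an edge then changes $L$ by $2\alpha(S_{ij}-\Sigma_{ij})+O(\alpha^2)$. Hence $W$ has tolerance $O(\sqrt{\epsilon_f})$. Corollary 2 therefore applies to refitting until every such gain is below a small constant.

### 3.3 Few Samples

Draw $m\ge C\epsilon^{-2}\log p$ independent observations from $N(0,S)$. By Bernstein's inequality and a union bound, their sample covariance is entrywise within $\epsilon/2$ of $S$ with probability at least $1-1/p$. On that event, any estimate with tolerance $\epsilon/2$ for the sample reveals the circuit's output.

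## 4 Results

The proof answers three questions. Does the linear system record the computation? Does the zero pattern determine $\Gamma$? Must the fitted model obey the system when the data are perturbed?

### 4.1 The Linear System

**Lemma 3.** *If the circuit outputs 0, some $y$ satisfies $By=0$, $y_1=1$ and $\|y\|_\infty\le1$. If it outputs 1, every real $y$ satisfies*

$$|y_1|\le\|y\|_\infty/t+n^3\|By\|_\infty.$$

*Proof.* Let $F_r$ be the state after step $r$.

Suppose the output is 0. Set $y_1=1$ and $\phi_r(z,a)=\mathbf 1[a=F_r(z)]$. The initial, final and point-step equations hold. In (2), if $\ell$ is the true restriction of $F_{r-1}$, both sums equal $q$. Otherwise $\pi\ell$ also differs from the true restriction of $F_r$, because $\pi$ is a permutation. Distinct affine maps agree at no more than one point, so both sums lie in $\{0,1\}$. Thus $|\delta|\le1$ always. All averaging and doubling variables also lie in $[-1,1]$.

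Suppose the output is 1, and let $\eta=\|By\|_\infty$. Copies of an unknown differ by at most $n\eta$. Using first copies throughout, every short equation holds to within $O(n\eta)$.

Let $\mu_r$ be the average over $z$ of $\phi_r(z,F_r(z))$. Then $\mu_0=y_1+O(n\eta)$ and $\mu_T=O(n\eta)$. A point step changes $\mu_r$ by $O(n\eta)$. For a line step, use the equations for the true restriction on each line, and average over the lines. This gives

$$|\mu_r-\mu_{r-1}|\le\|y\|_\infty/q+O(n\eta\log q).$$

Sum over $r$, using $T/q\le1/t$ and $T\log q\le n$. ∎

In particular, $\min\{\|y\|_\infty:By=0,\ y_1=1\}$ is at most 1 in one case and at least $t$ in the other. So constant-factor $\ell_\infty$ regression, for which reweighted least squares uses about $n^{1/3}$ linear solves [7], also has no polylogarithmic-round method unless EXP = PSPACE.

### 4.2 Rigidity

**Lemma 4.** *Let $\Gamma+\Delta\succeq0$, where $\Delta$ is symmetric with zero diagonal. Then*

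$$\sum_{\Gamma_{ab}\ne0}|\Delta_{ab}|\le C\Big(\langle\Delta,Y\rangle+\sum_{\Gamma_{ab}=0}|\Delta_{ab}|\Big).\tag{5}$$

*Moreover, $Y_{aa}+2Y_{aa'}+Y_{a'a'}\ge c$ for every twin pair.*

*Proof.* We first prove a linear statement about the piece $J$ of columns $j,k$: if a symmetric $\Delta$ on $J$ vanishes on the diagonal and on orthogonal pairs, and $\Pi_J\Delta\Pi_J=0$, then $\Delta=0$.

Rescale rows and columns so as to work with the vectors $w_a$. The condition $\Pi_J\Delta\Pi_J=0$ means that

$$\Delta_{ab}=\langle u_a,w_b\rangle+\langle w_a,u_b\rangle$$

for some *velocities* $u_a$ in the span of the piece. The zero diagonal gives $u_a\perp w_a$, and hence $\Delta_{aa'}=0$. It therefore suffices to treat an arbitrary choice of one copy of each vector. We index velocities by their vectors.

*Coordinate vectors.* The new coordinate vectors $e_i$ of the piece are orthonormal, so $\langle u_{e_i},e_l\rangle$ is skew-symmetric. Subtracting $Aw$ from each $u_w$, for a skew-symmetric map $A$, leaves $\Delta$ unchanged. We may thus assume that every $u_{e_i}=0$.

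*Spare vectors.* Let $w$ be spare. By orthogonality to the coordinate vectors outside its support, the part of $u_w$ in the new coordinates has the form $(x_iw_i)_i$. Also $\sum x_i=0$ over the support.

Let $d_{il}$ be $x_i-x_l$ for the vector $e_i+e_l$. Orthogonality to $e_i-e_l$ shows that the corresponding difference for that vector is $-d_{il}$. Next, $\sigma_1e_1+\sigma_2e_2+\sigma_3e_3$ is orthogonal to $\sigma_ie_i-\sigma_le_l$, so its velocity satisfies $x_i-x_l=\sigma_i\sigma_ld_{il}$. Summing cyclically,

$$\sigma_1\sigma_2d_{12}+\sigma_2\sigma_3d_{23}+\sigma_3\sigma_1d_{31}=0$$

for all signs and all triples in $P_j$ or in $P_k$. Hence all the $d_{il}$ vanish, and so do all the $x_i$.

Now choose a lifted vector $w'=b_j+\gamma$ with $\gamma$ zero on the support of $w$. It is orthogonal to each $e_i$ in that support, so $\langle u_{w'},w\rangle=0$. It is also orthogonal to $w$, so $\langle u_w,b_j\rangle=0$. The same holds for $b_k$. Thus $u_w=0$.

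*Lifted vectors.* Let $w=b_j+\gamma$. The spare vectors orthogonal to $\gamma$ span its orthogonal complement in the new coordinates of the piece. Hence the part of $u_w$ in these coordinates is $x_w\gamma$ for a scalar $x_w$. Since $u_w\perp w$, we have $\langle u_w,b_j\rangle=-x_w|\gamma|^2$. Orthogonal lifted vectors $w,w'$ of $j$ therefore satisfy

$$(x_w+x_{w'})(g_{jj}+|\gamma|^2)=0.$$

Every lifted vector belongs to a mutually orthogonal triple. To form one, use private sets $(A,A')$, $(A',A'')$, $(A'',A)$ and pairwise disjoint sets in each shared pool. It follows that $x_w=0$ and $\langle u_w,b_j\rangle=0$. The same argument applies to $k$.

The only entries left join a lifted vector $w$ of $j$ to a lifted vector $w'$ of $k\ne j$. They equal $\langle u_w,b_k\rangle+\langle b_j,u_{w'}\rangle$, and vanish on orthogonal pairs. The bipartite orthogonality graph between these two families is connected. Indeed, two vectors on one side with disjoint shared sets have a common neighbour, obtained by taking half of each set, and any two shared sets are disjoint from a third. So the two summands are opposite constants, and $\Delta=0$.

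There are finitely many types of piece. The linear statement therefore bounds $\Delta$ on each piece, with a uniform constant, by $\|\Pi_J\Delta\Pi_J\|$ and its absolute entries on orthogonal pairs. Under the hypothesis of the lemma,

$$\Pi_J\Delta\Pi_J=\Pi_J(\Gamma+\Delta)\Pi_J\succeq0,$$

so this norm is at most $\langle\Delta,\Pi_J\rangle$. Summing over pieces gives (5).

Finally, each vector is in the span of the other vectors of its column, excluding its twin. Thus $\Pi_J(e_a+e_{a'})\ne0$ for some $J$. Finiteness of the types gives the last assertion. ∎

### 4.3 The Fitted Model

Fix $S'$ as in Theorem 1. We study an *auxiliary problem*: maximize $\log\det\Sigma$ subject to

- $\Sigma_{ii}=S'_{ii}$ on the diagonal;
- $\Sigma_{ab}=S'_{ab}+\iota\lambda\tau_a\tau_b$ on bars;
- $\Sigma_{\ell a}=S'_{\ell a}-\iota\lambda\operatorname{sign}(S_{\ell a})$ for each leaf $\ell$ and parent $a$;
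- $|\Sigma_{ab}-S'_{ab}|\le\lambda$ on twin and probe pairs, and also on idle pairs if $\iota=1$.

A positive definite feasible point exists. On the core, use the prescribed diagonal and bars, put $-1+\lambda/2$ on twin pairs, and put zero elsewhere. Then attach each leaf by regression on its parents with independent noise.

The problem therefore has a unique optimum $\Sigma$. Let $W=\Sigma^{-1}$ and $X\sim N(0,\Sigma)$. The matrix $W$ vanishes on unconstrained pairs, and (1) holds with $S'$ on the pairs constrained by inequalities. In particular,

$$\Sigma_{ab}=sY_{ab}+O(\epsilon)\ \text{ on bars},\qquad W_{ab}\Sigma_{ab}\ge(\lambda-\epsilon)|W_{ab}|\ \text{ on probe and idle pairs}.\tag{6}$$

Let $K$ be the inverse of the core block of $\Sigma$. It is obtained from $W$ by eliminating the leaves. Put

$$f(\rho)=\frac{\lambda^2}{(1+\rho)(1+\rho-2\lambda^2)},\qquad \Lambda=Nf(1).$$

**Lemma 5.** *Let a leaf $\ell$ have parents $a,b$ and sign $\sigma$, and put $\rho=\sigma\Sigma_{ab}$. Its regression on all other variables is $\alpha X_a+\sigma\beta X_b$, where*

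$$\alpha,\beta=\frac{\lambda}{1+\rho}+O(s^2).$$

*Eliminating it subtracts $\sigma(f(\rho)+O(s^2))$ from entry $(a,b)$ of the inverse covariance.*

*Proof.* In all cases $\rho\ge-2\lambda$. We claim that the parents' covariance matrix has least eigenvalue at least $cs^2$. This is immediate for bars and probe pairs. For twins, $\Gamma Y=0$, (6) and Lemma 4 give

$$\operatorname{Cov}\Big(X_a+X_{a'},\sum_{b\in V\setminus\{a,a'\}}\Gamma_{ab}X_b\Big)=-s(Y_{aa}+2Y_{aa'}+Y_{a'a'})+O(\epsilon)\le-cs.$$

The second variable has bounded variance, so $\operatorname{Var}(X_a+X_{a'})\ge cs^2$. Since the diagonal entries are within $\epsilon$ of 1, the claim follows.

The leaf is adjacent in $W$ only to its parents. The values $\alpha=\beta=\lambda/(1+\rho)$ satisfy the normal equations up to $O(\epsilon)$, so they are accurate to $O(\epsilon/s^2)=O(s^2)$. The residual variance is $v=1-2\lambda^2/(1+\rho)+O(s^2)$. Finally,

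$$W_{\ell\ell}=1/v,\qquad W_{\ell a}=-\alpha/v,\qquad W_{\ell b}=-\sigma\beta/v,$$

so elimination subtracts $\sigma\alpha\beta/v$. ∎

**Lemma 6.** *Write $\rho_a=\Sigma_{0a}$ for $a\in V_1$.*

*(i) $W$ vanishes on twin and probe pairs. For every $a\in V$, $K_{aa}=\Lambda(1+O(s))$ and $\operatorname{Var}(X_a+X_{a'})=O(s)$.*

*(ii) If the circuit outputs 1, then $\max_a|\rho_a|=O(s)$.*

*(iii) If the circuit outputs 0, then $\max_a\rho_a\ge c\sqrt s$.*

*Proof.* **Step 1: the diagonal of $K$.** We have $W_{aa'}\ge0$, since a negative value would force $\Sigma_{aa'}\le-1-\lambda/2+\epsilon$. By Lemma 5,

$$K_{aa'}=W_{aa'}+N\big(f(-\Sigma_{aa'})+O(s^2)\big)\ge cN.\tag{7}$$

On probe pairs, $K_{0a}=W_{0a}-H_a$ with $H_a=N_0(f(\rho_a)+O(s^2))$. On idle pairs, $K=W$.

Let $M=\max_{a\in V}K_{aa}$, so $M\ge cN$. Consider the identity $\sum_bK_{ab}\Sigma_{ab}=1$, where $a\in V$ and $b$ ranges over the core. By (6), idle pairs contribute nonnegative terms, bars contribute $O(s)M$, and a probe pair contributes at least $-O(N_0)$. Hence

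$$K_{aa}+K_{aa'}\Sigma_{aa'}\le CsM.\tag{8}$$

Add (8) for $a$ and $a'$, and use $K_{aa}+K_{a'a'}\ge2K_{aa'}$. This gives

$$K_{aa'}(1+\Sigma_{aa'})\le CsM.\tag{9}$$

For an index attaining $M$, (8) gives $K_{aa'}\ge(1-O(s))M$. Then (9) gives $1+\Sigma_{aa'}=O(s)$. The twin constraint is therefore slack, so $W_{aa'}=0$, and (7) gives $M\le\Lambda(1+O(s))$.

Now (7) and (9) give $1+\Sigma_{aa'}=O(s)$ for every twin pair. Thus $W_{aa'}=0$ and $K_{aa'}=\Lambda(1+O(s))$ throughout. The bounds $K_{aa}K_{a'a'}\ge K_{aa'}^2$ and $K_{aa},K_{a'a'}\le M$ give $K_{aa}=\Lambda(1+O(s))$.

**Step 2: the probe.** Put

$$r=\sum_{a\in V_1}\rho_a,\qquad \omega=\sum_{a\in V}W_{0a}\Sigma_{0a},\qquad E=|V|+\sum_{a\in V_1}H_a\rho_a.$$

The identity for row 0 reads $K_{00}\Sigma_{00}+\omega=1+\sum_aH_a\rho_a$. By (6),

$$E>0,\qquad K_{00}=O(E),\qquad \sum_{a\in V}|W_{0a}|=O(E).\tag{10}$$

On $[-2\lambda,2\lambda]$ we have $f'\le-c$, so $f(\rho)\rho\le f(0)\rho-c\rho^2$. Also $|V|\le s^2N_0$ for large $t$. Therefore

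$$0<E\le N_0\big(f(0)r-c\|\rho\|_2^2+O(s^2)\big).\tag{11}$$

The set $V_1$ is a bounded union of twin pairs, so $r=O(\sqrt s)$. By (11), $\|\rho\|_2=O(s^{1/4})$. The probe constraints are thus slack, which completes (i).

**Step 3: exactness.** Let $D$ be diagonal with $D_a=\sqrt{K_{aa}/\Lambda}=1+O(s)$. On $V$, define

$$\widehat K=\Lambda^{-1}D^{-1}KD^{-1},\qquad \widehat\Sigma=D\Sigma D,\qquad \Delta=\widehat K-\Gamma.$$

Then $\widehat K$ is positive definite with unit diagonal, so Lemma 4 applies to $\Delta$. Summing the row identities over $V$ gives

$$\Lambda\langle\widehat K,\widehat\Sigma\rangle=E-\omega\le E.$$

Consider the terms $\Delta_{ab}(\widehat\Sigma_{ab}-sY_{ab})$.

- On twin pairs both factors are nonpositive, so the term is nonnegative.
- On bars the term is at least $-O(s^2)|\Delta_{ab}|$.
- On idle pairs it is at least $(\lambda/2)|\Delta_{ab}|$, by (6).

Together with (5), these bounds give $\langle\Delta,\widehat\Sigma\rangle\ge cs\|\Delta\|_1$. Hence

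$$\langle\Gamma,\widehat\Sigma\rangle+cs\|\Delta\|_1\le E/\Lambda=O(n^{-7}).\tag{12}$$

Both terms on the left are nonnegative. The perturbation $\epsilon$ no longer appears: it has affected only the scaling $D$ and the constants.

**Step 4: output 1.** The random vector $\xi=\sum_{a\in V}D_aX_a\hat w_a$ satisfies $\mathbb E|\xi|^2=\langle\Gamma,\widehat\Sigma\rangle=O(n^{-7})$. In the original coordinates of the columns $b_j$, the vector $\mathbb E[X_0\xi]$ equals $By$, where

$$y_j=\sum_{a\in V_j}D_a\Sigma_{0a}/|w_a|.$$

Thus $\|y\|_\infty=O(1)$ and $\|By\|_\infty=O(n^{-7/2})$. By Lemma 3, $|y_1|\le s^2$ for large $t$. The vectors in $V_1$ have equal length and $D_a=1+O(s)$, so

$$r=O(s^2+s\|\rho\|_2).$$

Substituting in (11) gives $\|\rho\|_2=O(s)$, proving (ii).

**Step 5: output 0.** Take $y$ from Lemma 3, and set $v_a=y_j|w_a|/|V_j|$ for $a\in V_j$. Since $By=0$, the vector $\sum_av_a\hat w_a$ lies in the new coordinates. Cancel it by assigning bounded coefficients to one copy of each coordinate vector. We obtain $v\in\ker\Gamma$ with $\|v\|_\infty=O(1)$ and $v_a\ge c$ on $V_1$.

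Put $\tilde v=D^{-1}v$. By (12),

$$\tilde v^TK\tilde v=\Lambda\,v^T\Delta v=O(E/s).$$

Cauchy–Schwarz for $K$, together with (10), now gives

$$cN_0-O(E)\le-\sum_{a\in V}K_{0a}\tilde v_a\le\sqrt{K_{00}\,\tilde v^TK\tilde v}=O(E/\sqrt s).$$

Hence $E\ge c\sqrt s\,N_0$. By (11), $r\ge c\sqrt s$, which proves (iii). ∎

### 4.4 Proof of Theorem 1

We have $|V|=O(n)$ and $p=O(nN)=2^{O(\log^2t)}$. Each object in the construction has a label of $O(\log^2t)$ bits. It can be generated by counting, field arithmetic and a finite table of piece types. This gives the space bound.

**Part (a).** Here $\iota=0$. By Lemma 6(i), the auxiliary solution $W$ is supported on $G$ and the diagonal. Its inverse matches $S'$ there, so it solves (CS).

For a leaf $\ell$ of the probe pair $\{0,a\}$, Lemma 5 gives

$$-W_{\ell0}/W_{\ell\ell}=\lambda/(1+\rho_a)+O(s^2),\qquad W_{\ell\ell}\in[1/2,2].$$

These two entries, known to within $\epsilon$, determine $\rho_a$ to within $O(s^2)$. By Lemma 6, comparing $\max_a\rho_a$ with $s^{3/4}$ gives the output.

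**Part (b).** Here $\iota=1$. We check that the auxiliary solution satisfies (1), with $S'$, everywhere except possibly on detector pairs. The diagonal and the twin, probe and idle pairs satisfy it by construction.

*Bars.* We have $|K_{ab}|\le Nf(1)(1+O(s))$ and, by Lemma 5,

$$W_{ab}=K_{ab}+\tau_a\tau_bN(f(0)+O(s)).$$

Since $f(0)>4f(1)$, the sign of $W_{ab}$ is $\tau_a\tau_b$, as required.

*Leaf–parent pairs.* By Lemma 5, $W_{\ell a}$ has the sign opposite to $S_{\ell a}$, as required.

*Other pairs containing a leaf.* Here $W$ is zero, so it suffices to show $|\Sigma-S|\le\lambda-\epsilon$ in the entry concerned. The regression coefficients of a leaf on its parents have magnitude at most $3\lambda$ under both $S$ and $\Sigma$. Off-diagonal core entries other than twin entries have magnitude at most $2\lambda$. The difference is therefore at most $100\lambda^2$ for two leaves not forming a detector pair. The same bound holds for a leaf and a core variable that is not the twin of a parent.

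It remains to consider a leaf $\ell$ with parent $a$ such that $a'$ is not a parent. Changing the leaf's sign if needed, assume $S_{\ell a}=2\lambda$. By (3) and Lemma 6(i),

$$S_{\ell a}+S_{\ell a'}=\theta\lambda/2+O(s),\qquad \Sigma_{\ell a}+\Sigma_{\ell a'}=O(\sqrt s).$$

Since $\Sigma_{\ell a}=\lambda+O(\epsilon)$ and $\lambda\le\theta\le3\lambda$,

$$\Sigma_{\ell a'}-S_{\ell a'}=\lambda-\theta\lambda/2+O(\sqrt s)\in(0,\lambda-\epsilon).$$

Thus $W$ is the unique minimizer of (GL) among matrices that vanish on all detector pairs.

Resetting the detector entries of $\Sigma$ to those of $S'$ preserves positive definiteness, as in Section 2.3. The resulting matrix $\widetilde\Sigma$ agrees with $S'$ on the diagonal and is within $\lambda$ of it elsewhere. The (GL) objective at any $U\succ0$ is then at least $\operatorname{tr}U\widetilde\Sigma-\log\det U$, so (GL) has a unique minimizer.

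Finally, on the detector pair of $\{0,a\}$, Lemma 5 and (4) give

$$\Sigma_{\ell\ell'}-S'_{\ell\ell'}=-\lambda+2\lambda^2\Big(\frac1{1+\rho_a}-1+s^{3/4}\Big)+O(s^2).$$

If the circuit outputs 1, then $\rho_a=O(s)$ for every $a$, and all these values lie in $(-\lambda,\lambda)$. So $W$ solves (GL) and has no detector edge.

If the circuit outputs 0, some $\rho_a\ge c\sqrt s$, and the corresponding value is below $-\lambda$. So $W$ does not solve (GL). The solution must therefore have a detector edge. ∎

## 5 Conclusion and Future Work

Unless EXP = PSPACE, no deterministic method with NC rounds fits the graphical lasso or a given Gaussian graphical model on all inputs in polylogarithmically many rounds, even at a small constant tolerance. The barrier lies in the estimators themselves, so no choice of block rule removes it.

The result is a worst-case statement. Our instances have high-degree vertices and ill-conditioned solutions, and the constant $\epsilon$ is very small. The theorem does not conflict with the speedups observed on chain and random graphs [13], and it says nothing about nodewise estimators. Our reduction is also quasi-polynomial. A polynomial-size version of Lemma 3 would give ordinary P-hardness with no other change to the argument. We leave that question open, along with the case of bounded-degree graphs.
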